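\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.54cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{\bf On collapse, oscillation and chaos in the relaxed EM algorithm for Student mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed EM algorithm of Guilmeau, Chouzenoux and Elvira fits mixtures from the $\lambda$-exponential family by matching moments in the M-step. It is the usual EM algorithm when $\lambda=0$, and its convergence has not been analyzed otherwise. We study it on mixtures of Student distributions with $\nu$ degrees of freedom in dimension $d$. If $\nu+d\le2$ and the data take at least three values, every fixed point is a single Student distribution. If $\nu+d>2$, we construct datasets on which the algorithm fails to converge from an open set of initializations, already with two components. For every $\nu>0$ and $n\ge2$, we show that with $n+2$ components, $d\ge n+1$ and suitable data, it follows any continuous vector field on a compact subset of $\R^n$ to any accuracy. This gives likelihood oscillations of arbitrary size when $d\ge3$, and positive topological entropy when $d\ge4$. The simulation result survives any constant bias correction of the scale matrices, and any power $\omega\ge1$ of the responsibilities such that $\omega+\lambda$ is not an integer. The first exceptional power is the escort exponent $1-\lambda$, for which a monotone variant exists.
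\end{abstract}

\section{Introduction}

Mixture models are usually fitted with the expectation-maximization (EM) algorithm \cite{dlr}. For components from an exponential family, its M-step matches the moments of each component with those of the data, weighted by the responsibilities. Each iteration increases the likelihood, and the convergence theory of the algorithm rests on this fact \cite{wu}.

Heavy-tailed data call for other components, such as Student distributions \cite{peel}. These belong to the $\lambda$-exponential family of \cite{wongzhang}, with $\lambda=-2/(\nu+d)$. Guilmeau, Chouzenoux and Elvira \cite{gce} showed that, for $\lambda<0$, matching escort moments with empirical moments maximizes a lower bound on the likelihood. They used this rule as the M-step of a relaxed EM algorithm \cite[Proposition 13, Algorithms 3 and 8]{gce}. For Student mixtures, it alternates the exact Student E-step with the computation of weighted means and covariances. In their experiments it identifies the clusters, with a loss in likelihood that is smaller for the larger value of $\nu$.

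Convergence results are known for related single-component schemes. They are given in \cite{gce} for proximal-like algorithms, and Tian, Wong, Yang and Zhang \cite{tian} proved that a reweighted moment-matching iteration increases the likelihood. For mixtures, moment-based M-steps have also been used with beta components \cite{schroeder}. An example of Boyles \cite{boyles} shows that generalized EM iterates need not converge, although their likelihood is monotone.

However, to our knowledge, the long-run behavior of the relaxed EM algorithm has not been studied, and \cite{gce} makes no convergence claim for it. Since each M-step optimizes a bound, one may hope that the algorithm increases some surrogate objective, at least for small $|\lambda|$. We prove four results that limit what can be established in this direction.
\begin{itemize}
\item[$(i)$] For every $\nu>0$, $d\ge3$ and $3\le J\le d+1$, the algorithm with $J$ components can approximately simulate any continuous vector field on a compact subset of $\R^{J-2}$. Only the data and the initialization are chosen. Large likelihood oscillations ($J=4$) and chaos ($J=5$) follow.
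\item[$(ii)$] For every $J\ge2$ and $\nu+d>2$, there is a dataset on which the algorithm fails to converge from an open set of initializations.
\item[$(iii)$] In the remaining case $\nu+d\le2$, on any data with at least three values, all components coincide at every fixed point. For univariate Cauchy mixtures, every run converges to such a point.
\item[$(iv)$] Suppose that the weights are frozen and that the M-step uses the responsibilities to a power $\omega\in[1,2-\lambda)$. For $d\ge3$ and $J=4$, an ascent function exists on every dataset if and only if $\omega=1-\lambda$.
\end{itemize}

Several ideas come from elsewhere. Placing arbitrary dynamics on an attracting hypersurface of a competitive system is due to Smale \cite{smale76}, and the realization of vector fields is an established way to prove complex behavior \cite{polacik}. The ``if'' part of $(iv)$ is the classical argument for fuzzy $c$-means and its extensions \cite{bezdek,teboulle,komori}, where the stability of merged clusters has also been studied \cite{yu}. We also use the lifting of location and scale of \cite{kenttyler}, contraction in a projective metric \cite{birkhoff}, and the method of averaging \cite{svm}.

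Section \ref{sec:prelim} describes the algorithm. Section \ref{sec:limit} contains our technical results, which Section \ref{sec:main} applies to prove $(i)$--$(iv)$. Section \ref{sec:concl} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Notation}
We write $P(g)=\int g\,dP$, $e_j$ for the canonical basis vectors, $\one=(1,\dots,1)^\top$, and $|\cdot|$ for Euclidean norms. A prime denotes the value of a quantity after one iteration. Given $\nu>0$ and $d\ge1$, we set
\[
s=\frac{\nu+d}{2},\qquad \lambda=-\frac1s,\qquad \alpha=1-\lambda=1+\frac1s .
\]
The uniform probability measure on $L\one+\{\pm1\}^d$ is denoted by $U^L$. It has mean $L\one$ and covariance $I$.

\subsection{Student mixtures and the relaxed EM algorithm}

The Student density with location $\mu$ and scale matrix $\Sigma\succ0$ is proportional to
\[
q_{\mu,\Sigma}(x)=\det(\Sigma)^{-1/2}\Big(1+\tfrac1\nu(x-\mu)^\top\Sigma^{-1}(x-\mu)\Big)^{-s}.
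\]
The omitted factor depends only on $\nu$ and $d$, and plays no role below. Let $\Theta$ be the set of parameters $\theta=(\xi_j,\mu_j,\Sigma_j)_{j=1}^J$ with $\xi_j>0$, $\sum_j\xi_j=1$ and $\Sigma_j\succ0$. We write $q_j=q_{\mu_j,\Sigma_j}$, $q_\theta=\sum_j\xi_jq_j$, and $\gamma_j=\xi_jq_j/q_\theta$ for the responsibilities.

\begin{definition}\label{def:em}
Let $P$ be a finite, compactly supported measure on $\R^d$ that is not carried by an affine hyperplane. For $\omega\ge1$ and $c>0$, the map $R_P:\Theta\to\Theta$ is given by
\[
\xi_j'=\frac{P(\gamma_j)}{P(1)},\qquad
\mu_j'=\frac{P(\gamma_j^\omega x)}{P(\gamma_j^\omega)},\qquad
\Sigma_j'=c\left(\frac{P(\gamma_j^\omega xx^\top)}{P(\gamma_j^\omega)}-\mu_j'\mu_j'^{\top}\right).
\]
The \emph{relaxed EM algorithm} \cite[Algorithm 8]{gce} iterates $R_P$ with $\omega=c=1$. In the variant with \emph{frozen weights}, $\xi_j=1/J$ is not a variable. The average log-likelihood is $\ell_P(\theta)=P(\log q_\theta)/P(1)$.
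\end{definition}

We call $P$ a \emph{dataset} if it has finite support and rational masses. Up to a factor that does not affect $R_P$, it is then the empirical measure of a finite sample, with repetitions allowed.

\begin{remark}
The constant $c$ covers the bias correction $c=(\nu-2)/\nu$ for $\nu>2$. In fact it covers every affine equivariant function of the weighted mean and covariance. Indeed, the value of such a function at $(0,I)$ is invariant under the orthogonal group, so it has the form $(0,cI)$.
\end{remark}

\subsection{Ascent functions and traps}

\begin{definition}
Let $R$ be a continuous map of a manifold into itself. An \emph{ascent function} for $R$ is a continuous function $V$ such that $V(R\theta)>V(\theta)$ whenever $R\theta\ne\theta$. A \emph{trap} is a non-empty compact set that contains no fixed point and that $R$ maps into its own interior.
\end{definition}

Suppose that a non-empty compact set is mapped into itself and contains no fixed point. Then no orbit starting in it converges. There is no ascent function either, as one sees by maximizing $V$ over the set.

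\begin{lemma}\label{lem:trap}
Let $T$ be a trap for $R$.
\begin{itemize}
\item[$(i)$] $T$ is a trap for every continuous map that is uniformly close enough to $R$ on $T$.
\item[$(ii)$] Let $(\theta,y)\mapsto(R_1(\theta,y),R_2(\theta,y))$ be continuous, with $y$ in a Euclidean space. Suppose that $R_1(\cdot,0)=R$, and that $|R_2(\theta,y)|\le k|y|$ for some $k<1$, all $\theta\in T$ and all small $y$. Then $T\times\{|y|\le r\}$ is a trap for all small $r>0$.
\end{itemize}
\end{lemma}

\begin{proof}
By compactness, $R(T)$ is at positive distance from the complement of $T$, and the distance from $\theta$ to $R\theta$ is bounded below on $T$. This gives $(i)$. For $(ii)$, apply $(i)$ to the maps $R_1(\cdot,y)$ with $|y|\le r$, and note that $|R_2|\le kr<r$.
\end{proof}

\section{Novel results on the limits of the update map}\label{sec:limit}

We now study two regimes in which $R_P$ takes a simple form.

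\subsection{Assumptions and the example of thin clusters}

\begin{assumption}\label{ass}
We have $\nu>0$, $d\ge3$, $3\le J\le d+1$, $c>0$, $\omega\ge1$, and $\beta:=\omega-1/s$ is not an integer. The weights are either updated or frozen.
\end{assumption}

Under Assumption \ref{ass}, $s>3/2$, so that $\beta>0$ and $\kappa:=s-1/2>1$. The choice $\omega=c=1$ is always allowed. Set $m=J-1$. For $v\in(0,\infty)^m$ we write $u_j=v_j^\kappa$, and for $b\in(0,\infty)^m$ we define
\begin{equation}\label{eq:Fb}
F^b_j(v)=\frac{b_j^{\beta}\,u_j^{\omega}}{(1+\langle b,u\rangle)^{\omega}},\qquad j=1,\dots,m .
\end{equation}
For a compact set $K\subset(0,\infty)^m$, let $\mathcal C_K$ be the closed convex cone generated by the maps $F^b$ in $C(K;\R^m)$, with the uniform norm.

The next lemma realizes every element of this cone. Each of the first $m$ components is attached to a cluster that lies in a coordinate hyperplane. Its variance across that hyperplane comes from a small proportion of outliers, for which the components compete.

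\begin{lemma}\label{lem:thin}
Under Assumption \ref{ass}, let $F\in\mathcal C_K$ and $\eta>0$. There exist a dataset $P$, constants $r\in(0,\eta)$ and $\ell_0$, and affine coordinates $(v,y)$ on $\Theta$ with the following properties. Each $v_j$ is a positive multiple of $(\Sigma_j)_{jj}$, the weights equal $1/J$ when $y=0$, and $K\times\{|y|\le r\}\subset\Theta$. On this set,
\[
|v'-F(v)|<\eta,\qquad |y'|<r,\qquad \Big|\ell_P-\ell_0+\frac1{2J}\sum_{j=1}^m\log v_j\Big|<\eta .
\]
\end{lemma}

\begin{proof}
We may assume that $F=\sum_ip_iF^{b^{(i)}}$ is a finite sum with positive rational coefficients. Let $W$ put mass $p_i$ at the point $x$ with $x_j=(b^{(i)}_j)^{-1/(2s)}$ for $j\le m$ and $x_j=0$ for $j>m$. For $j\le m$, let $U_j$ be the uniform probability measure on $\{x: x_j=0,\ x_k=\pm1\text{ for }k\ne j\}$. For a small rational $\varepsilon>0$, define $L>0$ by $(dL^2)^{-s}=\varepsilon^{2\kappa}$, and set
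\[
U_J=U^L,\qquad P=\sum_{j=1}^JU_j+\varepsilon^2W .
\]
As $\varepsilon\to0$, we have $L\to\infty$ and $\varepsilon^2L^2=\varepsilon^{1/s}/d\to0$.

Let $D_j=I-(1-\varepsilon)e_je_j^\top$ and $o_j=0$ for $j\le m$, and let $D_J=I$ and $o_J=L\one$. Write
\[
\mu_j=o_j+D_j\tilde\mu_j,\qquad \Sigma_j=cD_jS_jD_j .
\]
Set $v_j=(S_j)_{jj}$ for $j\le m$. Let $y$ collect all the other coordinates, namely the remaining entries of the symmetric matrices $S_j-I$, the vectors $\tilde\mu_j$, and, if the weights are updated, $\xi_j-1/J$ for $j\le m$. For some $r_0>0$ independent of $\varepsilon$, the set $K\times\{|y|\le r_0\}$ lies in $\Theta$. All estimates below are uniform on it. The updates $\tilde\mu_j'$ and $S_j'$ are the mean and covariance of $\tilde x=D_j^{-1}(x-o_j)$ under the normalized measure $\gamma_j^\omega P$.

\emph{The clusters.} On the support of $U_k$, the function $q_k$ is bounded below, and hence so is $q_\theta$. For $j\ne k$, we therefore have on this support
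\[
\gamma_j^\omega(1+|\tilde x|)^2\le\gamma_j(1+|\tilde x|)^2=O\big(\det(D_j)^{-1}|\tilde x|^{2-2s}\big).
\]
If $j\le m$, then $|\tilde x|\ge1/\varepsilon$ and the bound is $O(\varepsilon^{2s-3})$. If $j=J$, it is $O(L^{2-2s})$. Both tend to zero. Thus $U_k$ contributes nothing in the limit to the components $j\neq k$, and $\gamma_k\to1$ on its support. Under $U_j$, the vector $\tilde x$ has mean zero. Its covariance is $I-e_je_j^\top$ if $j\le m$, and $I$ if $j=J$.

\emph{The outliers.} Let $A=c^{-d/2}(c\nu)^s$. On the support of $W$,
\[
\frac{q_j(x)}{A\varepsilon^{2\kappa}}\to\det(S_j)^{-1/2}\big((S_j^{-1})_{jj}\,x_j^2\big)^{-s}\quad(j\le m),\qquad
\frac{q_J(x)}{A\varepsilon^{2\kappa}}\to\det(S_J)^{-1/2}\Big(\frac{\one^\top S_J^{-1}\one}{d}\Big)^{-s}.
\]
So each $\gamma_j$ converges to a continuous function $\bar\gamma_j$ of $(v,y)$. At $y=0$ and at the point associated with $b$, we get $\bar\gamma_j=b_ju_j/(1+\langle b,u\rangle)$, hence $\bar\gamma_j^\omega x_j^2=F_j^b(v)$, for $j\le m$.

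For $j\le m$, we have $\tilde x=\varepsilon^{-1}x_je_j+O(1)$. The contribution of $\varepsilon^2W$ to the moments of order $0$ and $1$ thus vanishes, and its contribution to the second moment tends to $W(\bar\gamma_j^\omega x_j^2)e_je_j^\top$. For $j=J$, all contributions are $O(\varepsilon^2L^2)$.

\emph{Conclusion.} We have shown that $y'\to0$ and $v'\to\bar F(v,y)$ uniformly, where $\bar F$ is continuous and $\bar F(v,0)=F(v)$. The outliers contribute $O(\varepsilon^2\log(1/\varepsilon))$ to $\ell_P$, and $\log q_\theta=\log(\xi_jq_j)+o(1)$ on the support of $U_j$. Hence $\ell_P+(m/J)\log\varepsilon$ converges uniformly to a continuous function. At $y=0$, this function is $-\frac1{2J}\sum_{j\le m}\log v_j$ plus a constant. It remains to choose $r$ small, and then $\varepsilon$ small.
\end{proof}

\subsection{The cone of limit maps}

Data have non-negative masses, so only non-negative combinations of the $F^b$ are available. We show that $\mathcal C_K$ nevertheless approximates arbitrary perturbations of one explicit map. Set
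\[
a_k=\frac{2^{-k}}{s},\qquad \chi(v)=\sum_{k=1}^ma_k\log u_k,\qquad
C_j=\int_{(0,\infty)^m}\frac{b_j^\beta\prod_kb_k^{a_k-1}}{(1+\sum_kb_k)^\omega}\,db .
\]
This Dirichlet integral is finite because $\beta+\sum_ka_k<\omega$. Define
\begin{equation}\label{eq:G}
G_j(v)=C_j\,u_j^{1/s}\big(e^{-\chi(v)}-1\big).
\end{equation}

\begin{lemma}\label{lem:cone}
Under Assumption \ref{ass}, let $E\in C(K;\R^m)$ and $\eta>0$. For all small $t>0$, and then for all small $\tau>0$, there exists $F\in\mathcal C_K$ such that
\[
|F(v)-v-\tau G(v)-\tau tE(v)|\le\eta\tau t,\qquad\forall v\in K .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the linear span of the $F^b$ is dense.} Let $(\rho_1,\dots,\rho_m)$ be signed measures on $K$ that annihilate every $F^b$. Then
\[
\sum_jb_j^\beta h_j(b)=0,\qquad\text{where}\quad h_j(b)=\int u_j^\omega(1+\langle b,u\rangle)^{-\omega}\,d\rho_j
\]
is analytic near $b=0$. Fix $j$ and small values $b_k>0$ for $k\ne j$. For small $b_j>0$, the function $b_j^\beta h_j(b)$ agrees with a function of $b_j$ that is analytic at $0$. A non-zero analytic function vanishes to an integer order, and $\beta$ is not an integer. Hence $h_j$ vanishes for all small positive $b$, and its Taylor series at $0$ is zero.

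The coefficient of each monomial $\prod_kb_k^{n_k}$ in $(1+\langle b,u\rangle)^{-\omega}$ is a non-zero multiple of $\prod_ku_k^{n_k}$. So $u_j^\omega\rho_j$ annihilates all polynomials in $u$, and $\rho_j=0$ by the Stone--Weierstrass theorem. The Hahn--Banach theorem gives the claim.

Each $F^b$ is a uniform limit of its averages over small cubes around $b$. We can therefore find a bounded function $g$, compactly supported in $(0,\infty)^m$, such that $\tilde E=\int F^bg(b)\,db$ is within $\eta/2$ of $E$.

\emph{Step 2: a positive baseline.} The change of variables $b_k\mapsto b_k/u_k$ gives
\[
G^+_j(v):=\int F_j^b(v)\prod_kb_k^{a_k-1}\,db=C_ju_j^{1/s}e^{-\chi(v)} .
\]
For small $t$, the density $\prod_kb_k^{a_k-1}+tg(b)$ is non-negative. Hence $G^++t\tilde E\in\mathcal C_K$.

\emph{Step 3: the diagonal terms.} Letting $b_k\to0$ for $k\ne j$ shows that
\[
H^{j,b}(v)=b^\beta u_j^\omega(1+bu_j)^{-\omega}e_j
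\]
belongs to $\mathcal C_K$ for every scalar $b>0$. For $0<p<\omega$,
\begin{equation}\label{eq:beta}
u_j^pe_j=\frac1{\mathrm B(\omega-p,p)}\int_0^\infty H^{j,b}(v)\,b^{1/s-p-1}\,db ,
\end{equation}
where $\mathrm B$ is the beta function and the integral converges uniformly on $K$. We use \eqref{eq:beta} with $p=1/s$ and with $p=1/\kappa$, both of which are less than $1$.

Taking $p=1/s$ represents $G^-=\sum_jC_ju_j^{1/s}e_j$. Restrict these integrals to a compact interval of $(0,\infty)$, large enough that the resulting map $\tilde G^-$ is within $\eta t/2$ of $G^-$. Taking $p=1/\kappa$ represents the identity map, with densities that are bounded below on that interval. So $\mathrm{id}-\tau\tilde G^-\in\mathcal C_K$ for small $\tau$. Since $G=G^+-G^-$, we can take $F=\mathrm{id}-\tau\tilde G^-+\tau(G^++t\tilde E)$.
\end{proof}

\subsection{A rare component on a flat background}

In our second regime, a component of small weight lies in the tail of a distant one, whose density is almost constant there. For a measure $W$ as in Definition \ref{def:em}, define a map $S_W$ on triples $(\varrho,\mu,\Sigma)$, with $\varrho>0$ and $\Sigma\succ0$, by
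\begin{equation}\label{eq:SW}
\gamma=\frac{\varrho q_{\mu,\Sigma}}{1+\varrho q_{\mu,\Sigma}},\qquad
\varrho'=W(\gamma),\qquad \mu'=\frac{W(\gamma x)}{W(\gamma)},\qquad
\Sigma'=\frac{W(\gamma xx^\top)}{W(\gamma)}-\mu'\mu'^\top .
\end{equation}

\begin{lemma}\label{lem:osc}
If $\nu+d>2$, there is a rotation-invariant measure $W$, carried by two concentric spheres, such that $S_W$ has a trap.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

The mechanism is a feedback loop. When the weight $\varrho$ grows, the responsibilities saturate first on the inner sphere, so the scale grows. Moment matching already overestimates the scale, so a larger scale fits worse and the weight then decreases.

\section{Dynamics of the relaxed EM algorithm}\label{sec:main}

\subsection{Simulation of arbitrary vector fields}

\begin{proposition}\label{prop:univ}
Under Assumption \ref{ass}, set $n=J-2$. There is a continuous unbounded function $\Lambda:\R^n\to\R$ with the following property. Let $B\subset\R^n$ be compact, let $f:B\to\R^n$ be continuous, and let $\delta>0$. There exist a dataset $P$, constants $h\in(0,\delta)$ and $\ell_0$, an open set $\mathcal U\subset\Theta$ and a smooth map $\zeta:\Theta\to\R^n$ such that, with $\mathcal U_B=\mathcal U\cap\zeta^{-1}(B)$:
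\begin{itemize}
\item[$(i)$] $\mathcal U_B$ is relatively compact in $\Theta$, the weights on it are within $\delta$ of $1/J$, and there is a continuous map $\iota:B\to\mathcal U_B$ with $\zeta\circ\iota=\mathrm{id}$.
\item[$(ii)$] For every $\theta\in\mathcal U_B$, we have $R_P\theta\in\mathcal U$ and
\[
|\zeta(R_P\theta)-\zeta(\theta)-hf(\zeta(\theta))|\le\delta h .
\]
\item[$(iii)$] For every $\theta\in\mathcal U_B$, we have $|\ell_P(\theta)-\ell_0-\Lambda(\zeta(\theta))|\le\delta$.
\end{itemize}
The coordinates of $\zeta$ are linear combinations of the quantities $((\Sigma_j)_{jj})^{1/(\nu+d)}$, $j<J$.
\end{proposition}

In other words, the algorithm runs an approximate Euler scheme for $\dot\zeta=f(\zeta)$ for as long as $\zeta$ stays in $B$.

\begin{proof}
Recall that $m=n+1$, and set
\[
w_j=\frac{2s}{C_j}v_j^{1/(2s)}\quad(j\le m),\qquad \zeta_j=w_j-w_m\quad(j\le n).
\]
Since $\kappa/s=1-1/(2s)$, we have $dw_j/dv_j=1/(C_ju_j^{1/s})$. In the coordinates $w$, the field \eqref{eq:G} is therefore $(e^{-\chi}-1)\one$, and it leaves $\zeta$ unchanged. Up to an additive constant, $\chi=2s\kappa\sum_ka_k\log w_k$. On each half-line $\{\zeta=\text{const}\}$ of the positive orthant, $\chi$ increases from $-\infty$ to $+\infty$ with positive derivative. Hence $v\mapsto(\zeta,\chi)$ is a diffeomorphism from $(0,\infty)^m$ onto $\R^n\times\R$.

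Let $\Lambda(\zeta)$ be the value of $-\frac1{2J}\sum_j\log v_j$ at the point with coordinates $(\zeta,0)$. The set $\{\chi=0\}$ is a hyperplane in the variables $\log v_j$, and its normal $(a_k)_k$ is not parallel to $\one$. So $\Lambda$ is unbounded.

Choose $r_1>0$ such that $-\frac1{2J}\sum_j\log v_j$ is within $\delta/2$ of $\Lambda(\zeta)$ on the compact set $K=\{\zeta\in B,\ |\chi|\le r_1\}$. Let $E$ be the field on $K$ that reads $(f(\zeta),0)$ in the coordinates $w$. For small $\eta,t,\tau\in(0,1)$, take $F$ from Lemma \ref{lem:cone}, and apply Lemma \ref{lem:thin} to $F$ with accuracy $\eta\tau t$. On $K\times\{|y|\le r\}$, a Taylor expansion gives
\begin{align}
\zeta'&=\zeta+\tau tf(\zeta)+O(\eta\tau t+\tau^2),\label{eq:zeta}\\
\chi'&=\chi+\tau(e^{-\chi}-1)\sum_k\frac{\partial\chi}{\partial w_k}+O(\tau t+\tau^2).\label{eq:chi}
\end{align}
The implied constants do not depend on $\eta,t,\tau$, and the sum in \eqref{eq:chi} is bounded below by a positive constant on $K$.

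We choose $\eta$ small, then $t$ small, then $\tau$ small, and we set $h=\tau t$. The error in \eqref{eq:zeta} is then at most $\delta h$. By \eqref{eq:chi}, $|\chi'-\chi|<r_1/2$, and $\chi'-\chi$ has the sign of $-\chi$ when $r_1/2\le|\chi|\le r_1$. So $|\chi'|<r_1$ on the whole set. Take $\mathcal U=\{\theta\in\Theta:|\chi|<r_1,\ |y|<r\}$, and let $\iota(\zeta)$ be the point with $\chi=0$ and $y=0$. The remaining claims follow from Lemma \ref{lem:thin}.
\end{proof}

\begin{corollary}\label{cor}
Suppose that Assumption \ref{ass} holds.
\begin{itemize}
\item[$(i)$] Let $J=4$ and $A>0$. There exist a dataset and a non-empty open set of initializations from which the iterates $\theta_k$ stay in a compact subset of $\Theta$ and satisfy
\[
\limsup_{k\to\infty}\ell_P(\theta_k)-\liminf_{k\to\infty}\ell_P(\theta_k)\ge A .
\]
For this dataset, $R_P$ has no ascent function.
\item[$(ii)$] Let $J=5$. There is a dataset for which $R_P$ has positive topological entropy on a compact subset of $\Theta$ that it maps into itself.
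\end{itemize}
\end{corollary}

\begin{proof}
In both cases, $B$ will be a smooth compact domain, and $f$ a smooth field that points strictly inward on its boundary. For small $\delta$, Proposition \ref{prop:univ}$(ii)$ then shows that $R_P$ maps $\mathcal U_B$, and so its compact closure, into itself.

$(i)$ Choose two points of $\R^2$ at which $\Lambda$ differs by more than $A+1$, and a circle through them, of radius $\rho_0$. In polar coordinates $(\rho,\phi)$ around its center, let $f$ be the field $\dot\rho=\rho_0-\rho$, $\dot\phi=1$. Let $B$ be a thin annulus around the circle. For small $\delta$, the angle of $\zeta(\theta_k)$ increases by an amount in $[h/2,2h]$ at each step. Thus $\zeta(\theta_k)$ passes infinitely often near both points, and Proposition \ref{prop:univ}$(iii)$ gives the inequality. This holds for all initializations in $\mathcal U\cap\zeta^{-1}(\operatorname{int}B)$. The closure of $\mathcal U_B$ contains no fixed point, which excludes an ascent function.

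$(ii)$ Let $B\subset\R^3$ be a solid torus with angle $\phi\in\R/\mathbb Z$. Let $f$ satisfy $\dot\phi=1$ and have Smale's horseshoe \cite{smale67} as its return map $H$ to the disc $\{\phi=0\}$. This disc contains a square $[-1,1]^2$ with two disjoint closed vertical strips $V_0$ and $V_1$. The map $H$ sends each strip into $\R\times(-1,1)$. It sends one vertical side of the strip strictly to the left of the square, and the other strictly to the right.

Start from $\theta_0=\iota(z_0)$, with $z_0$ on a horizontal segment across the square. Interpolate the points $\zeta(\theta_k)$ linearly, placing the $k$-th one at time $kh$. The velocity of this curve is within $O(\delta)$ of $f$, so its angle increases at a rate in $[1/2,2]$. Its successive crossings $z_0,z_1,\dots$ of the disc thus depend continuously on $z_0$. By Gronwall's lemma, $|z_{i+1}-H(z_i)|=O(\delta)$, uniformly in $i$.

Suppose that $z_i$ runs across the square, from one vertical side to the other, as $z_0$ runs over an interval. Given $\sigma\in\{0,1\}$, there is a subinterval on which $z_i$ runs across $V_\sigma$. For small $\delta$, there is a further subinterval on which $z_{i+1}$ runs across the square. By induction, every word $(\sigma_0,\dots,\sigma_{l-1})$ is realized by an orbit with $z_i\in V_{\sigma_i}$.

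If two interpolated curves stay $\epsilon$-close, their lifted angles, and hence their crossing times and crossing points, stay $O(\epsilon)$-close. Orbits with different words are therefore separated, by a distance that does not depend on $l$, within $2l/h+1$ iterations. There are $2^l$ words, so the entropy is at least $(h/2)\log2$.
\end{proof}

\subsection{The threshold $\nu+d=2$}

We now return to $\omega=c=1$ with updated weights, and treat all values of $\nu$, $d$ and $J\ge2$.

\begin{proposition}\label{prop:osc}
If $\nu+d>2$ and $J\ge2$, there is a dataset on which the relaxed EM algorithm has a trap. In particular, it has no ascent function, and it fails to converge from a non-empty open set of initializations.
\end{proposition}

\begin{proof}
First let $J=2$, and take $W$ and a trap $T$ from Lemma \ref{lem:osc}. Set $\varepsilon=(\nu/(dL^2))^s$ and $P=U^L+\varepsilon W$. We use the coordinates
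\[
\varrho=\xi_1/\varepsilon,\qquad (\mu,\Sigma)=(\mu_1,\Sigma_1),\qquad y=(\mu_2-L\one,\Sigma_2-I),
\]
and let $L\to\infty$, with $(\varrho,\mu,\Sigma)\in T$ and $y$ small. On the support of $U^L$ we have $\gamma_1=O(\varepsilon L^{-2s})$. So $U^L$ contributes $O(\varepsilon L^{2-2s})=o(\varepsilon)$ to the moments of $\gamma_1P$ of order at most two, because $s>1$. Likewise, $\varepsilon W$ contributes $O(\varepsilon L^2)=o(1)$ to the moments of $x-L\one$ under $\gamma_2P$. On the support of $W$, the ratio $q_2/\varepsilon$ converges to a continuous function of $y$ that equals $1$ at $y=0$.

Hence $R_P$ converges uniformly to a continuous map whose $y$-component is zero, and whose other component is $S_W$ at $y=0$. By Lemma \ref{lem:trap}, $R_P$ has a trap for large $L$.

To pass from $J$ to $J+1$, normalize $P$ and replace it with $P+U^{L'}$. Let $y=(\xi_{J+1}-\frac12,\mu_{J+1}-L'\one,\Sigma_{J+1}-I)$, and describe the first $J$ components by their locations, scales and relative weights. The contributions of $U^{L'}$ to these components, and of $P$ to the new one, are $O(L'^{\,2-2s})$. So the update converges to $(\theta,y)\mapsto(R_P\theta,0)$ as $L'\to\infty$, and Lemma \ref{lem:trap} applies again.

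Finally, approximate $P$ weakly by datasets supported in a fixed compact set. The integrands in Definition \ref{def:em} are jointly continuous in $(x,\theta)$, so the updates converge uniformly on the trap. Lemma \ref{lem:trap}$(i)$ ends the proof.
\end{proof}

\begin{remark}
The example needs neither symmetry nor repeated points. Convolve $P$ with the uniform law on a small ball and normalize it. By the last step of the proof, the trap persists almost surely for all large independent samples from the resulting density.
\end{remark}

The only case left is $d=1$ and $\nu\le1$. There the algorithm has a different defect.

\begin{proposition}\label{prop:collapse}
Let $d=1$, $0<\nu\le1$ and $J\ge2$. Consider a dataset with at least three distinct values, with mean $\bar x$ and variance $\bar v$.
\begin{itemize}
\item[$(i)$] At every fixed point in $\Theta$ of the relaxed EM algorithm, $(\mu_j,\Sigma_j)=(\bar x,\bar v)$ for all $j$.
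\item[$(ii)$] If $\nu=1$, the algorithm converges geometrically to such a point from every initialization in $\Theta$.
\end{itemize}
\end{proposition}

\begin{proof}
We begin with $(ii)$, which implies $(i)$ for $\nu=1$. Set
\[
z=\begin{pmatrix}1\\x\end{pmatrix},\qquad M_j=\begin{pmatrix}1&\mu_j\\ \mu_j&\mu_j^2+\Sigma_j\end{pmatrix},\qquad N_j=P(\gamma_jzz^\top).
\]
Then $q_j(x)\propto1/(z^\top M_j^{-1}z)$ and $M_j'\propto N_j$. Let $\Delta_{jk}$ be the ratio of the largest to the smallest eigenvalue of $M_k^{-1}M_j$. Let $r_-\le r_+$ be the extreme values of $\gamma_j/\gamma_k$ on the data. We have $r_+/r_-\le\Delta_{jk}$ and $r_-N_k\preceq N_j\preceq r_+N_k$, so $\Delta_{jk}'\le\Delta_{jk}$.

Since $1/\gamma_k=\sum_j\gamma_j/\gamma_k$, each $\gamma_k$ varies over the data by a factor of at most $\max_j\Delta_{jk}$, which is bounded along the run. Any two distinct data values give independent vectors $z$. Hence there is $\eta>0$, constant along the run, such that any two distinct values together contribute at least $2\eta N_k$ to $N_k$.

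Among three distinct values, two have $\gamma_j/\gamma_k$ on the same side of $(r_-+r_+)/2$. Therefore one of $N_j-r_-N_k$ and $r_+N_k-N_j$ dominates $\eta(r_+-r_-)N_k$. In both cases,
\[
\Delta_{jk}'-1\le(1-\eta)\frac{r_+-r_-}{r_-}\le(1-\eta)(\Delta_{jk}-1).
\]
So each $\gamma_j$ becomes constant over the data, in ratio, at a geometric rate. It follows that $(\mu_j,\Sigma_j)\to(\bar x,\bar v)$ geometrically. Then $\xi_j'/\xi_j=P(q_j/q_\theta)/P(1)$ tends to $1$ geometrically, and the weights converge to positive limits.

We now prove $(i)$ for $\nu<1$, so that $1/2<s<1$. Let $\theta$ be a fixed point, and set $\tilde P=P/q_\theta$. Let $\Phi(\mu,v)=(M,V)$ be the mean and variance of the probability measure proportional to $q_{\mu,v}\tilde P$. Every $(\mu_j,\Sigma_j)$ is a fixed point of $\Phi$. It suffices to show that $\Phi$ has only one, since the $\gamma_j$ are then constant.

On the half-plane $v>0$, consider
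\[
\Psi(\mu,v)=\tilde P(a^{1-s}),\qquad a=q_{\mu,v}^{-1/s}=v^{1/(2s)}\Big(1+\frac{(x-\mu)^2}{\nu v}\Big).
\]
Since $0<1/(2s)<1$ and the data are not all equal, $\Psi\to\infty$ as $(\mu,v)$ leaves every compact set. Using $2s=\nu+1$, we obtain
\[
\nabla\Psi=(1-s)\,\tilde P(q_{\mu,v})\,v^{1/(2s)-1}\Big(\frac2\nu(\mu-M),\ \frac{v-V-(M-\mu)^2}{2sv}\Big).
\]
So the critical points of $\Psi$ are the fixed points of $\Phi$. At such a point, $\nabla^2\Psi=D(I-\mathrm d\Phi)$, with $D$ diagonal and positive.

By an affine change of the data, assume that this point is $(0,1)$. Let $\E$ be the expectation under the normalized measure $q_{0,1}\tilde P$, so that $\E x=0$ and $\E x^2=1$. Up to additive constants, the derivatives of $\log q_{\mu,v}$ in $\mu$ and in $v$ are $2sx/(\nu+x^2)$ and $\frac\nu2(x^2-1)/(\nu+x^2)$. With $\varphi=(x,x^2-1)^\top$, this gives
\[
\mathrm d\Phi=\E\Big[\frac{\varphi\varphi^\top}{\nu+x^2}\Big]\begin{pmatrix}2s&0\\0&\nu/2\end{pmatrix}.
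\]
The first factor is positive definite because there are three distinct values. So both eigenvalues of $\mathrm d\Phi$ are positive. Its diagonal entries are $\rho=2s\,\E[x^2/(\nu+x^2)]$ and $s(1-\rho)$, and $\rho\le1$ by Jensen's inequality. Its trace is thus at most $1$, and both eigenvalues lie in $(0,1)$. Hence the symmetric matrix $\nabla^2\Psi$ is positive definite.

Every critical point of the proper function $\Psi$ is therefore a non-degenerate minimum. Their basins under the gradient flow partition the half-plane into open sets, so there is only one.
\end{proof}

\subsection{Escort responsibilities}

The first exponent excluded by Assumption \ref{ass} is $\omega=\alpha$. This exclusion is necessary.

\begin{proposition}\label{prop:escort}
Suppose that $c=1$ and that the weights are frozen.
\begin{itemize}
\item[$(i)$] If $\omega=\alpha$, then $V_P(\theta)=-s\log\big(P(q_\theta^{-1/s})/P(1)\big)$ is an ascent function for $R_P$, for all $\nu$, $d$, $J$ and $P$. Moreover, $V_P\le\ell_P$.
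\item[$(ii)$] If $d\ge3$, $J=4$ and $\omega\in[1,\alpha+1)\setminus\{\alpha\}$, there is a dataset for which $R_P$ has no ascent function.
\end{itemize}
\end{proposition}

\begin{proof}
Part $(ii)$ follows from Corollary \ref{cor}$(i)$, since $\beta\in(0,2)\setminus\{1\}$. In $(i)$, the bound $V_P\le\ell_P$ is Jensen's inequality. For non-negative functions $g_j$ with sum $1$, set
\[
\mathcal E(g,\theta)=\sum_jP\big(g_j^\alpha(\xi_jq_j)^{-1/s}\big)=P\Big(q_\theta^{-1/s}\sum_j\gamma_j(g_j/\gamma_j)^\alpha\Big).
\]
By convexity, $\mathcal E(g,\theta)\ge P(q_\theta^{-1/s})$, with equality for $g=\gamma$.

Now fix $g$ at the current responsibilities. As a function of $(\mu,\Sigma)$, the $j$-th term of $\mathcal E$ is proportional to
\[
\det(\Sigma)^{1/(\nu+d)}\Big(\nu+\tr(\Sigma^{-1}\Sigma_j')+(\mu-\mu_j')^\top\Sigma^{-1}(\mu-\mu_j')\Big).
\]
Apply the weighted inequality of arithmetic and geometric means to the number $1$, with weight $\nu$, and to the $d$ eigenvalues of $\Sigma^{-1}\Sigma_j'$. It shows that $(\mu_j',\Sigma_j')$ is the unique minimizer. So if $\theta'\ne\theta$,
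\[
P(q_{\theta'}^{-1/s})\le\mathcal E(g,\theta')<\mathcal E(g,\theta)=P(q_\theta^{-1/s}).\qedhere
\]
\end{proof}

\begin{remark}
For $J=1$, $V_P$ is the lower bound maximized in \cite[Proposition 10]{gce}. The weights can also be learned without losing monotonicity. Minimizing $\mathcal E$ over them gives the update $\xi_j'\propto P(\gamma_j^\alpha\,q_{\mu_j',\Sigma_j'}^{-1/s})^{1/\alpha}$.
\end{remark}

\subsection{Discussion and comparison with the exponential family}

For Gaussian components, that is for $\lambda=0$, the log-likelihood is an ascent function. Proposition \ref{prop:osc} shows that no modification of it plays this role on all datasets for Student components with $\nu+d>2$, however large $\nu$ is. The reason can be read in \eqref{eq:Fb}. An outlier acts on component $j$ through the factor $b_j^{\omega+\lambda}$. When this power is fractional, the actions on different components can be prescribed independently, as in Step 1 of Lemma \ref{lem:cone}. The power equals $1$ for the usual EM algorithm ($\omega=1$, $\lambda=0$) and for escort responsibilities ($\omega=1-\lambda$).

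Propositions \ref{prop:univ} and \ref{prop:osc} are worst-case results. Their datasets are not drawn from the fitted model, we give no bound on their size, and the behavior is proved for an open set of initializations only. They are therefore compatible with the experiments of \cite{gce}. In Proposition \ref{prop:osc} the oscillating component has a small weight, whereas in Corollary \ref{cor} all weights are close to $1/J$. Proposition \ref{prop:collapse} applies to every dataset with three distinct values, including samples from well-separated Cauchy mixtures.

\section{Conclusion}\label{sec:concl}

We have shown that the guarantee of \cite{gce} for a single M-step cannot be extended to a general convergence guarantee for Student mixtures with $\nu+d>2$. In dimension at least three, the algorithm can follow arbitrary vector fields of dimension up to $d-1$. When $\nu+d\le2$, its fixed points on data with three or more values have identical components. Escort responsibilities, with frozen or suitably updated weights, keep the closed-form M-step and restore monotonicity.

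Two questions remain open. We do not know whether every run converges when $d=1$ and $\nu<1$. We also do not know whether oscillations can occur, in the limit of large samples, when the mixture is correctly specified.

\appendix
\section{Proof of Lemma \ref{lem:osc}}\label{app}

Throughout, $s>1$ and $p=\nu/(\nu+d)$. When $d=1$, a sphere is a symmetric pair of points, and rotation invariance means symmetry.

\paragraph{Step 1: an invariant plane.}
Let $t(x)=\nu/(\nu+|x|^2)$, so that $q_{0,I}=t^s$. Let $Q$ be a probability measure on $(0,1)$, with expectation $\E$ and moments $m_k=\E t^k$. Define the rotation-invariant measure $W$ by requiring that the image of $t^sW$ under $t$ be $t\,Q(dt)/m_1$. If $Q$ has two atoms, then $W$ is carried by two spheres.

By symmetry, $S_W$ preserves the plane $\{\mu=0,\ \Sigma=(1+z)I\}$. On this plane, $q=(1+z)^{\nu/2}t^s(1+zt)^{-s}$. Set $g=(1+zt)^{-s}/(1+\varrho q)$. Since $t|x|^2=\nu(1-t)$, Equation \eqref{eq:SW} becomes
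\begin{equation}\label{eq:plane}
\frac{\varrho'}{\varrho}=(1+z)^{\nu/2}\frac{\E[tg]}{m_1},\qquad
z'-z=\frac{\E\big[(\nu(1-t)-d(1+z)t)\,g\big]}{d\,\E[tg]} .
\end{equation}
Both right-hand sides are smooth at $\varrho=0$.

\paragraph{Step 2: choice of $Q$.}
Let $N_Q(z)$ be the numerator of $z'-z$ at $\varrho=0$. With $a=(s-1)p$ and $b=(s-1)(1-p)$,
\[
\frac{\partial}{\partial t}\Big(t^a(1-t)^b(1+zt)^{1-s}\Big)=t^{a-1}(1-t)^{b-1}(1+zt)^{-s}\big(a(1-t)-b(1+z)t\big).
\]
Since $a/b=\nu/d$, integrating over $(0,1)$ shows that $N_Q\equiv0$ when $Q$ is the law $\mathrm{Beta}(a,b)$.

Let $Q_0$ be the two-point Gauss quadrature rule of this law. It has the same moments up to order three. In particular,
\begin{equation}\label{eq:mom}
m_1=p,\qquad \frac{m_2}{m_1}=\frac{(s-1)p+1}{s}.
\end{equation}
Its fourth moment is strictly smaller, because it gives integral zero to the square of the monic quadratic that vanishes at its atoms.

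The coefficient of $z^k$ in $N_Q$ is an affine function of $m_1,\dots,m_{k+1}$, in which $m_{k+1}$ has the non-zero coefficient $-2s\binom{-s}{k}$. For $k=3$ this coefficient is positive. So for $Q=Q_0$ and $\varrho=0$,
\[
z'-z=-k_3z^3+O(z^4),\qquad k_3>0 .
\]
The moments $(m_1,m_2,m_3)$ are local coordinates on two-point laws, since the Jacobian is a non-zero multiple of a confluent Vandermonde determinant. The first three coefficients of $N_Q$ depend on these moments through an invertible triangular system, and they vanish at $Q_0$. So the first three Taylor coefficients of $z'-z$ at $\varrho=0$ are also local coordinates near $Q_0$. We can thus choose a smooth family of two-point laws $Q_e$, for small $e=(e_0,e_1)\in\R^2$, for which these coefficients are $(e_0,e_1,0)$.

Two more derivatives are needed at $Q=Q_0$ and $\varrho=z=0$. By \eqref{eq:plane}, \eqref{eq:mom} and $\nu=2sp$,
\[
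k_1:=-\partial_z\log\frac{\varrho'}{\varrho}=s\frac{m_2}{m_1}-\frac\nu2=1-p>0,\qquad
k_2:=\partial_\varrho z'=\frac{2s}{dp}\,\E[(t-p)t^s]>0 .
\]
The last expectation is the covariance of two strictly increasing functions of $t$.

\paragraph{Step 3: a trap in the plane.}
Fix $A\in\R$, to be chosen below. For small $h>0$, set
\[
e=(-k_2h^2,Ah^2),\qquad \varrho=h^2\exp(X),\qquad z=hY .
\]
Taylor expansion of \eqref{eq:plane} gives, uniformly on compact sets of $(X,Y)$,
\begin{align*}
X'&=X-hk_1Y+h^2(k_4Y^2+k_5e^X)+O(h^3),\\
Y'&=Y+hk_2(e^X-1)+h^2(AY-k_3Y^3+k_6e^XY)+O(h^3),
\end{align*}
where the constants $k_4,k_5,k_6$ depend only on $\nu$ and $d$.

The leading field $\mathcal X=(-k_1Y,\ k_2(e^X-1))$ conserves
\[
H=k_2(e^X-1-X)+\tfrac12k_1Y^2 ,
\]
and each level set $\{H=E\}$ with $E>0$ is a periodic orbit. We have $H'-H=h^2\Gamma+O(h^3)$, where
\[
\Gamma=k_2(e^X-1)(k_4Y^2+k_5e^X)+k_1Y^2(A-k_3Y^2+k_6e^X)+\tfrac12k_1k_2\big(k_1e^XY^2+k_2(e^X-1)^2\big).
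\]
Let $\langle\cdot\rangle$ denote the time average over a periodic orbit. The time derivatives of $Y$, $Y^3$ and $Ye^X$ have zero average. This yields
\[
\langle e^X\rangle=1,\qquad \langle e^XY^2\rangle=\langle Y^2\rangle,\qquad
k_2\langle(e^X-1)e^X\rangle=k_2\langle(e^X-1)^2\rangle=k_1\langle Y^2\rangle .
\]
Choose $A=1-k_5-k_6-k_1k_2$. Then
\[
\langle\Gamma\rangle=k_1\big(\langle Y^2\rangle-k_3\langle Y^4\rangle\big).
\]
On $\{H=E\}$ we have $Y^2\le2E/k_1$, so $\langle\Gamma\rangle>0$ at a small level $E_1>0$.

The time spent by the orbit near a value $Y$ has density $\sum_\pm(k_2|e^{X_\pm}-1|)^{-1}$, where $X_-<0<X_+$ solve $H=E$. This density is even and increases with $|Y|$. Comparison with the uniform density gives $\langle Y^2\rangle\ge2E/(3k_1)$. Since $\langle Y^4\rangle\ge\langle Y^2\rangle^2$, we get $\langle\Gamma\rangle<0$ at a large level $E_2>E_1$.

Let $\phi_\sigma$ be the flow of $\mathcal X$ and let $\Pi$ be its period, which is a smooth function of $H>0$. On $\{E_1/2\le H\le2E_2\}$, define
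\[
\psi=\frac1\Pi\int_0^\Pi\sigma\,\Gamma\circ\phi_\sigma\,d\sigma,\qquad \tilde H=H-h\psi .
\]
Integration by parts gives $\mathcal X\psi=\Gamma-\langle\Gamma\rangle$, and therefore
\[
\tilde H'-\tilde H=h^2\langle\Gamma\rangle+O(h^3).
\]
For small $h$, the function $\tilde H$ strictly increases near the level $E_1$, strictly decreases near the level $E_2$, and changes by $O(h^2)$ in between. So $T=\{E_1\le\tilde H\le E_2\}$ is mapped into its interior. It contains no fixed point, because $\mathcal X$ is bounded away from zero there. Hence $T$ is a trap in the plane.

\paragraph{Step 4: the transverse directions.}
Write $\Sigma=(1+z)I+S$ with $\tr S=0$, and let $y=(\mu,S)$. By symmetry, $y'=0$ whenever $y=0$. We compute $\partial y'/\partial y$ at $y=0$, $\varrho=z=0$ and $Q=Q_0$. Let $\bar\E$ be the expectation under the probability measure $t^sW$. By \eqref{eq:mom},
\[
\bar\E|x|^2=d,\qquad \bar\E\frac{|x|^2}{\nu+|x|^2}=1-\frac{m_2}{m_1}=\frac{d(s-1)}{2s^2}.
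\]
The first-order variation of $\log q$ is $s(2\mu^\top x+x^\top Sx)/(\nu+|x|^2)$. For a uniform unit vector $n$ and a traceless symmetric $S$, the mean of $(n^\top Sn)nn^\top$ is $2S/(d(d+2))$. To first order, we thus obtain
\[
\mu'=\frac{2s}{d}\,\bar\E\Big[\frac{|x|^2}{\nu+|x|^2}\Big]\mu=\frac{s-1}{s}\,\mu,\qquad
S'=\frac{2s}{d(d+2)}\,\bar\E\Big[\frac{|x|^4}{\nu+|x|^2}\Big]S=\frac{d+\nu/s}{d+2}\,S .
\]
Both factors lie in $(0,1)$, because $\nu/s<2$.

As $h\to0$, we have $Q_e\to Q_0$, and $(\varrho,z)\to0$ uniformly on $T$. So for a small fixed $h$, the norm of $\partial y'/\partial y$ is less than $1$ on $T\times\{0\}$. Lemma \ref{lem:trap}$(ii)$ now gives a trap for $S_W$.\qed

\end{document}
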